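# Valid Selection among Conformal Sets without Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $K$ prediction sets with miscoverage $\alpha$, the MinSE rule of Hegazy, Aolaritei, Jordan and Dieuleveut can return a random one of the $m$ smallest, with miscoverage at most $(K/m)\alpha$. We ask what this selection costs when it must be deterministic. For independent sets, it costs only a rounding: an explicit checksum rule has miscoverage at most $\lceil K/m\rceil\alpha$, and this factor is optimal. We extend the result to MinSE with an arbitrary prior, with asymptotically no loss and no dependence on $K$. For arbitrarily dependent sets, we determine the exact price of determinism, both for rules that see only the sizes and for rules that see the sets.

## 1 Introduction

Suppose that $C_1,\dots,C_K$ are conformal or confidence sets, each missing its target with probability at most $\alpha$. The smallest of them may miss with probability $K\alpha$. Hegazy et al. [7] avoid this factor by making the selection *stable*. Their rule MinSE, with a uniform prior and parameter $e^\eta=K/m$, draws uniformly among the $m$ smallest sets and multiplies the miscoverage by at most $K/m$.

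The guarantee averages over this draw. An analyst who fixes the seed, so that the report can be reproduced, loses it: with the obvious samplers, every fixed seed has a worst-case factor of at least $K-m+1$, even for independent sets. The remedy in [7] is a majority vote, which doubles the bound and in general returns none of the candidates. We therefore ask: *can one of the small sets be selected deterministically, at the price that MinSE pays?*

**Contributions and outline.** After preliminaries in Section 2, we show in Section 3 that the answer is yes for independent sets, up to rounding. A deterministic rule pays for the number of candidates that could become selected by changing only their own size. We introduce a rule, CheckSE, for which this number is $\lceil K/m\rceil$, and prove it optimal. In Section 4 we treat every prior, obtaining the factor $(1+o(1))e^\eta$ as $\eta\to\infty$, uniformly in $K$ and the prior. We also show that some stable rules admit no such derandomization. In Section 5 we remove independence. The table lists the optimal factors for selecting one of the $m$ smallest sets.

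| Rule | Sets | Optimal factor | $K=100$, $m=25$ |
|---|---|---|---|
| randomized, sees sizes | independent or dependent | $K/m$ (upper bound in [7]) | $4$ |
| deterministic, sees sizes | independent | $\lceil K/m\rceil$ | $4$ |
| deterministic, sees the sets | dependent intervals, $m<K$ | $2+\frac{K-m-1}{\lceil m/2\rceil}$ | $100/13$ |
| deterministic, sees sizes | dependent | $K-m+1$ | $76$ |

**Related Work.** Randomization is a standard route to valid inference after selection [14, 19], and [7] brings it to conformal sets. The vote used there comes from Gasparin and Ramdas [6]. Other selection methods work with the calibration data [10, 16, 17], whereas our rules treat the predictors as black boxes. Min et al. [11] and Papamichalis et al. [12] study the run-to-run variability of conformal sets, which motivates our question.

Without randomization, Zrnic and Fithian [18] and Shi and Barber [13] reduce the correction for the exact winner when few candidates could plausibly have won. We relax the winner to one of the top $m$, and in return need no separation between candidates. Benjamini and Yekutieli [3] obtain the factor $K/m$ for the *average* miscoverage of $m$ reported intervals. We use their device of conditioning on the other candidates, but control a single reported set.

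Our constructions borrow from combinatorics. Hat-guessing games, in which each player sees everyone's input but their own, have been used to derandomize auctions, up to a loss in revenue [1, 4]. Choosing an element of a set by the sum of its labels is a known strategy for Fitch Cheney's card trick [9]. We add a relabelling around the first rejected candidate, which makes the count exactly optimal. The rounding step in Section 4 is the classical method of [2, 8]. To our knowledge, these tools have not been applied to coverage after selection.

## 2 Preliminaries in Stable Selection

Let $Y$ be the target and let $\xi_i\in[0,\infty)$ be the size of $C_i$. We write $j\prec i$ if $j$ comes before $i$ in the *ranking* by increasing size, with ties broken by index. For a vector $w$, we set $w(B)=\sum_{i\in B}w_i$. We abbreviate $B\cup\{i\}$ and $B\setminus\{i\}$ to $B+i$ and $B-i$. Until Section 5, a selection rule $\hat S$ sees only $\xi$.

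**MinSE.** A randomized rule is $\eta$-stable if $\mathbb P\{\hat S=i\mid\xi\}\le e^\eta b_i$ for a fixed probability vector $b$, called the prior. Its miscoverage is then at most $e^\eta\alpha$ [7, Corollary 1]. MinSE minimizes the expected size under these caps by filling them in the order $\prec$. Its support is

$$\{i:\ b_i>0,\ \ e^\eta\, b(\{j:j\prec i\})<1\}.\tag{1}$$

For the uniform prior, these are the $\lceil Ke^{-\eta}\rceil$ smallest sets.

The additive slack $\tau<1$ of [7] needs no separate treatment. Replacing $e^\eta$ by $e^\eta/(1-\tau)$ in (1) stays within the support of MinSE with slack, and $\alpha e^\eta/(1-\tau)\le\alpha e^\eta+\tau$ whenever the right side is at most one.

**Dependent Setting.** Here we assume only that $\mathbb P\{Y\notin C_i\}\le\alpha$ for all $i$.

**Independent Setting.** Here we use independence only through the condition

$$\mathbb P\{Y\notin C_i\mid\xi_{-i}\}\le\alpha\quad\text{almost surely, for all }i,\tag{2}$$

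where $\xi_{-i}$ lists the other sizes. The coverage of a set may depend arbitrarily on its own size, and the sets need not be identically distributed. Condition (2) holds for:

- confidence sets from independent studies, and the coin-flip oracles of [7, Example 2];
- split conformal intervals with absolute residual scores, built from independent datasets and evaluated at a common independent test point;
- more generally, predictors built from independent datasets that are valid conditionally on a group attribute $G(X)$, and whose sizes depend on $X$ only through $G(X)$.

It can fail for shared calibration data or for general feature-dependent sizes. Those cases belong to the dependent setting.

In either setting, the *inflation* of a rule is the supremum of $\mathbb P\{Y\notin C_{\hat S}\}/\alpha$ over all $\alpha\in(0,1)$ and all admissible distributions.

## 3 Deterministic Selection among Independent Sets

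### 3.1 Valid Selection via Contenders

A deterministic rule is $\eta$-stable only if it has at most $e^\eta$ possible outputs. Under (2), a local count takes the place of this global one.

**Definition 1 (Contenders).** The contenders of a deterministic rule $\hat S$ at $\xi$ are
$$W(\xi)=\{i:\ \hat S(z,\xi_{-i})=i\text{ for some }z\},$$
where $z$ replaces the $i$-th coordinate. We write $\kappa(\hat S)=\max_\xi|W(\xi)|$.

**Lemma 1 (Inflation counts contenders).** *Let $\hat S$ be deterministic. If $Z_i\ge0$ and $\mathbb E[Z_i\mid\xi_{-i}]\le a$ for all $i$, then $\mathbb E Z_{\hat S}\le\kappa(\hat S)\,a$. The inflation of $\hat S$ equals $\kappa(\hat S)$, both under (2) and over mutually independent intervals for a fixed target.*

One way to sample among the $m$ smallest sets is to draw a rank $r\le m$. Once $r$ is fixed, any candidate can move to rank $r$, so $\kappa=K$. Another way is to draw a priority order on the indices and return the first of the $m$ smallest. Once the order is fixed, $\kappa=K-m+1$. The next sampler behaves differently.

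### 3.2 Checksum Selection

Fix $m\in[K]$ and a seed $u\in\{0,\dots,m-1\}$. Let $a_0<\dots<a_{m-1}$ be the indices of the $m$ smallest sets, listed by index. Let $c$ be the index of the next smallest set, with $c=K+1$ if $m=K$. Define

$$\hat S_u(\xi)=a_r,\qquad r=\Big(u+\sum_{k=0}^{m-1}\big(a_k-\mathbf 1\{a_k>c\}\big)\Big)\bmod m.\tag{CheckSE}$$

**Theorem 1 (Valid checksum selection).** *For every seed $u$, we have $\kappa(\hat S_u)\le\lceil K/m\rceil$. Hence, under (2),*
$$\mathbb P\{Y\in C_{\hat S_u}\}\ge1-\lceil K/m\rceil\,\alpha.$$
*Moreover, if $U$ is a uniform seed, then for every $\xi$ the index $\hat S_U(\xi)$ is uniform on the $m$ smallest sets.*

Thus, when $m$ divides $K$, CheckSE is an exact sampler for MinSE, and the guarantee of MinSE holds *for each seed separately*. For any $\eta\geq 0$, taking $m=\lceil Ke^{-\eta}\rceil$ gives miscoverage at most $\lceil e^\eta\rceil\alpha$. Under (2), this always improves on the bound $2e^\eta\alpha$ for the majority vote [7, Proposition 3], and the output is one of the candidates.

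**Theorem 2 (Optimality of CheckSE).** *Any rule that always selects one of the $m$ smallest sets has inflation at least $K/m$ over mutually independent intervals. If the rule is deterministic, its inflation is at least $\lceil K/m\rceil$.*

The theorem covers rules that use the numerical sizes and not only their ranking.

### 3.3 Examples and tightness

**Example 1 (Calibration at independent sites).** Each of $K$ independent sites fits a model and calibrates an absolute residual score on $n$ i.i.d. points from the test distribution, with $\alpha\ge1/(n+1)$. Let $\mathrm{err}_i$ be the miscoverage of site $i$ given its data. Vovk [15, Proposition 2a] shows that $\mathbb P\{\mathrm{err}_i>\alpha+t\}\le e^{-2nt^2}$ for $t>0$. Applying Lemma 1 to $Z_i=\mathbf 1\{\mathrm{err}_i>\alpha+t\}$ gives, with probability at least $1-\delta$,
$$\mathrm{err}_{\hat S_u}\le\alpha+\sqrt{\frac{\log(\lceil K/m\rceil/\delta)}{2n}}.$$
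Selecting among the shortest tenth of the intervals therefore has a cost that does not grow with the number of sites.

**Example 2 (Winner's curse).** Lemma 1 also allows each set to have its own target. Let $X_i\sim\mathcal N(\theta_i,1)$ be independent, and put $\xi_i=e^{-X_i}$. With $K=5000$ and $m=500$, CheckSE returns an observation from the top decile, and $X_{\hat S_u}\pm2.58$ covers $\theta_{\hat S_u}$ with probability at least $0.9$ for every $\theta$. The Bonferroni radius is about $4.26$.

**Example 3 (Tightness at a fixed level).** Let $Y=0$ and $\alpha\le q<1$. Draw the sets independently as $[1,2]$, $[0,1]$ or $[0,2]$, with probabilities $\alpha$, $q-\alpha$ and $1-q$. Given $\xi$, each short set misses with probability $\alpha/q$. If $K\to\infty$ and $m/K$ tends to a limit below $q$, the selected set is short with probability tending to one. Its miscoverage then tends to $\alpha/q$, so the factor $K/m$ is not an artifact of small $\alpha$.

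The support of MinSE is the appropriate benchmark for a single seed. A deterministic rule that never exceeds the *mean* of the $m$ smallest sizes has $\kappa=K$, since at $\xi=(1,\dots,1)$ any index wins by dropping to zero.

## 4 Extension to Arbitrary Priors

CheckSE relies on the fact that all rejected candidates, on moving to the front, would displace the same set. With a general prior, candidates of different weights displace different sets. The prior may have arbitrarily many scales, and treating each scale separately gives a bound that grows with $K$. The next theorem removes this dependence and keeps the leading constant.

**Theorem 3 (Derandomized MinSE).** *For every $\gamma>0$ there is a constant $c_\gamma$ with the following property. For every $K$, every prior $b$ and every $\eta\ge0$, some deterministic rule $\hat S$, depending only on the ranking, always selects from the support (1) and satisfies*
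$$\kappa(\hat S)\le(1+\gamma)e^\eta+c_\gamma.$$
*Under (2), its miscoverage is at most $\big((1+\gamma)e^\eta+c_\gamma\big)\alpha$.*

By Theorem 2, the coefficient of $e^\eta$ cannot be smaller than one. The proof attaches to each ranking a pool of small sets whose caps sum to nearly one or more, and which is unchanged when any of its members moves to the front. It then chooses a member of every pool by one simultaneous rounding. Unlike Theorem 1, this is an existence result: we claim neither an efficient algorithm nor a small $c_\gamma$.

The result depends on the structure of MinSE and does not follow from stability.

**Proposition 1 (Stability does not suffice).** *For every even $K$, there is a $(\log2)$-stable rule such that every deterministic rule selecting from its support has $\kappa>K/2$.*

## 5 Deterministic Selection among Dependent Sets

Without (2), sizes alone allow nothing better than a Bonferroni correction over a fixed subfamily.

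**Proposition 2 (Selection from sizes).** *In the dependent setting, the least inflation of a deterministic rule that sees only $\xi$ and selects one of the $m$ smallest sets is $K-m+1$.*

Now suppose that the rule sees the sets, and that they belong to a family $\mathcal F$. The relevant parameter is the lattice-theoretic notion of breadth [5], in the following form.

**Definition 2 (Breadth).** The breadth of $\mathcal F$ is the largest $d$ for which there are sets $F_1,\dots,F_d\in\mathcal F$ and points $y_1,\dots,y_d$ such that $y_k\notin F_l$ exactly when $k=l$.

Nested families have breadth at most one, intervals have breadth two, and axis-parallel boxes in $\mathbb R^p$ have breadth $2p$. Sets of at most $s$ labels have breadth at most $s+1$.

**Theorem 4 (Selection from the sets).** *Let $\mathcal F$ have finite breadth $d\ge1$, and consider the dependent setting.*

*(i) For every randomized rule, there is a deterministic rule that sees the sets, selects from the support of the randomized rule, and has at most $d$ times its miscoverage.*

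*(ii) Some deterministic rule selects one of the $m$ smallest sets with inflation at most*
$$\min\Big\{K-m+1,\ \ d+\frac{K-m+1-d}{\lceil m/d\rceil}\Big\}.\tag{3}$$

*(iii) Suppose that, for some witnesses in Definition 2, a set $F_0\in\mathcal F$ contains $y_1,\dots,y_d$ and has larger size than each of $F_1,\dots,F_d$. Then no deterministic rule improves on (3).*

The condition in (iii) holds for intervals and boxes. For conformal regression intervals, the factor two paid by the majority vote in [7] is therefore enough to return an actual candidate, under any dependence. Parts (ii) and (iii) show that this factor is asymptotically necessary as $m\to\infty$ with $m<K$.

## Outline of the Appendix

Sections A.1, A.2 and A.3 prove the results of Sections 3, 4 and 5, respectively.

## A Proofs

### A.1 Proofs of Section 3

**Proof of Lemma 1.** The event $\{i\in W(\xi)\}$ depends only on $\xi_{-i}$. It is a projection of a Borel set, hence universally measurable. Since $\hat S(\xi)\in W(\xi)$,
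$$\mathbb EZ_{\hat S}\le\sum_i\mathbb E\big[\mathbf 1\{i\in W(\xi)\}\,\mathbb E[Z_i\mid\xi_{-i}]\big]\le a\,\mathbb E|W(\xi)|\le a\,\kappa(\hat S).$$
Taking $Z_i=\mathbf 1\{Y\notin C_i\}$ bounds the inflation by $\kappa(\hat S)$.

For the converse, consider any rule, with selection probabilities $p_i(\xi)$, and any $x,z\in[0,\infty)^K$. Let $Y=0$. Independently for each $i$, let $C_i=[1,1+z_i]$ with probability $\alpha$, and $C_i=[0,x_i]$ otherwise. The outcomes in which exactly one set misses contribute $\alpha(1-\alpha)^{K-1}\sum_ip_i(z_i,x_{-i})$ to the miscoverage. Letting $\alpha\to0$ gives
$$\text{inflation}\ \ge\ \sum_ip_i(z_i,x_{-i}).\tag{4}$$
For a deterministic rule, take $x$ with $|W(x)|=\kappa(\hat S)$, and let $z_i$ be a winning size for each contender. ∎

**Proof of Theorem 1.** As $u$ ranges over the residues modulo $m$, so does $r$. This proves the last claim. If $m=K$, the rule is constant, so assume $m<K$.

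Fix $\xi$. Let $B$ consist of the first $m-1$ indices in the ranking, let $j$ be the $m$-th, and put $A=B+j$.

Suppose that $i\in A$ changes its size and is selected. It is still among the $m$ smallest, so $A$ and $c$ are unchanged, and $i=\hat S_u(\xi)$. Hence $A$ contains exactly one contender.

Suppose that $i\notin A$ changes its size and is selected. The $m$ smallest are now $B+i$, and the next index is $j$. The position of $i$ in $B+i$, counted from zero, is $|\{k\in B:k<i\}|$. Therefore
$$|\{k\in B:k<i\}|\equiv u+i-\mathbf 1\{i>j\}+\sum_{k\in B}\big(k-\mathbf 1\{k>j\}\big)\pmod m,$$
or equivalently,
$$i-|\{k\in A:k<i\}|\equiv-u-\sum_{k\in B}\big(k-\mathbf 1\{k>j\}\big)\pmod m.$$
The right side does not depend on $i$. As $i$ ranges over $[K]\setminus A$, the left side takes each of the values $1,\dots,K-m$ once. There are thus at most $\lceil(K-m)/m\rceil$ contenders outside $A$, and at most $\lceil K/m\rceil$ in total. Lemma 1 gives the coverage bound. ∎

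**Proof of Theorem 2.** We first reduce to rankings. Fix $\gamma>0$. Colour each $K$-element subset of $\mathbb N$ by the array of values $\lfloor p_i(\xi)/\gamma\rfloor$, indexed by $i$ and by the $K!$ rankings in which the subset can be arranged into a vector $\xi$. There are finitely many colours. By Ramsey's theorem, there is an infinite set $t_1<t_2<\cdots$ whose $K$-element subsets all have the same colour.

For a ranking $\pi$, let $x^\pi$ arrange $t_2,t_4,\dots,t_{2K}$ according to $\pi$, and put $q_i(\pi)=p_i(x^\pi)$. Let $\Lambda_i(\pi)$ be the $K$ rankings that order the indices other than $i$ as $\pi$ does. Each of them is obtained by replacing $x_i^\pi$ with some $t_k$, $k$ odd. Only $m$ of them place $i$ among the first $m$, and $q_i$ vanishes on the rest. Hence
$$\sup_zp_i(z,x^\pi_{-i})\ \ge\ \max_{\pi'\in\Lambda_i(\pi)}q_i(\pi')-\gamma\ \ge\ \frac1m\sum_{\pi'\in\Lambda_i(\pi)}q_i(\pi')-\gamma.$$
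Sum over $i$ and average over $\pi$. Each $\pi'$ lies in $\Lambda_i(\pi)$ for exactly $K$ rankings $\pi$, and $\sum_iq_i(\pi')=1$. The right side thus averages to $K/m-K\gamma$. Apply (4) and let $\gamma\to0$. For a deterministic rule, the inflation is an integer by Lemma 1. ∎

### A.2 Proofs of Section 4

We need a standard rounding lemma [2, 8], whose proof we include.

**Lemma 2 (Rounding).** *For each $\sigma$ in a finite set, let $x(\sigma,\cdot)$ be a probability vector on a finite set $A(\sigma)$. Suppose that each pair $(\sigma,i)$ carries two labels. Then one can choose $g(\sigma)\in A(\sigma)$ so that, for every label $\ell$,*
$$|\{\sigma:(\sigma,g(\sigma))\text{ carries }\ell\}|\le4+\sum_{(\sigma,i)\text{ carrying }\ell}x(\sigma,i).$$

**Proof.** Suppose that $n>0$ coordinates of $x$ lie in $(0,1)$. They belong to at most $n/2$ values of $\sigma$, and at most $2n/5$ labels are carried by five or more of them. Since $n/2+2n/5<n$, some nonzero perturbation of these coordinates preserves the sum for each such $\sigma$ and each such label. Follow it until a coordinate reaches $0$ or $1$, and repeat until $x$ is integral. The sum for a label is constant until the label has at most four fractional coordinates, and afterwards it grows by at most four. ∎

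**Proof of Theorem 3.** Write $L=e^\eta$ and fix $\varepsilon\in(0,1/10]$. Constants in $O(\cdot)$ depend only on $\varepsilon$.

*Step 1: weights.* Discard the indices with $b_i=0$. Let $v_i$ be the smallest integer power of $1+\varepsilon$ that is at least $\min\{1,Lb_i\}$. Then $v_i\le1$, and the total weight lies in $[1,(1+\varepsilon)L]$.

Given a ranking, let $E$ be its shortest prefix with $v(E)\ge1$, so that $v(E)<2$. The predecessors $j$ of any $i\in E$ have total weight below one, and so each satisfies $Lb_j\le v_j$. Hence $E$ lies in the support (1).

Put $\delta=\varepsilon^2/(3L)$. Call $i$ *heavy* if $v_i>\varepsilon$, *light* otherwise, and *tiny* if $v_i\le\delta$. We fix two partitions of the indices.

- *Cells.* Each non-tiny index is its own cell. The tiny indices are packed into cells of weight at most $\varepsilon$, all but one of weight above $\varepsilon/2$. There are at most $3L/\varepsilon$ tiny cells.
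- *Blocks.* The non-tiny indices are grouped by their value of $v_i$. The tiny indices are sorted by weight and divided into $O(\sqrt L)$ consecutive blocks of weight at most $\sqrt L$.

Define the rounded weight
$$N(B)=\sum_{i\in B\text{ non-tiny}}v_i+\sum_{\text{tiny cells }P}\delta\,\lfloor v(B\cap P)/\delta\rfloor.$$
It is monotone and satisfies $v(B)-\varepsilon\le N(B)\le v(B)$. For $i\notin B$, the increment $N(B+i)-N(B)$ depends on $B$ only through its intersection with the cell of $i$. The increment belongs to
$$\Gamma=\{0,\delta\}\cup\{v_j:j\text{ non-tiny}\},\qquad J:=|\Gamma|=O(\log2L).$$

*Step 2: cuts.* The *cut* of an ordered list at level $s>0$ is the pair $(T,c)$, where $T$ is the longest prefix with $N(T)<s$, regarded as a set, and $c$ is the next entry. We write $c=\bot$ if there is none, and give $\bot$ an empty cell. For $s\le0$, the cut is $(\emptyset,\bot)$. Cuts have two properties.

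**(a)** Moving a member of $T$ to the front leaves the cut unchanged.

**(b)** Let $(T,c)$ be the cut at level $s$ *after* $i$ is moved to the front. Suppose that $i\in T$ and that $c$ is not in the cell of $i$. If $c=\bot$, or if $i$ originally preceded $c$, then $(T,c)$ is the cut of the original list at level $s$. Otherwise, $(T-i,c)$ is the cut of the original list at level $s-\Delta$ for some $\Delta\in\Gamma$.

Property (a) and the first case of (b) hold because the set of entries before $c$ is unchanged. In the second case, adding $i$ to $T-i$ or to $T-i+c$ gives the same increment $\Delta$. Thus $N(T-i)<s-\Delta\le N(T-i+c)$.

*Step 3: states and pools.* Scan the ranking from last to first. Delete the current index if the undeleted indices would still have $v$-weight at least one. Otherwise keep it, and then continue if it is heavy and stop if it is light.

Let $R$ be the set of undeleted indices and $H$ its heavy part. Then $R\subseteq E$ and $v(R)\ge1$. The set $R\setminus H$ is a prefix of the *light list*, the ranking restricted to light indices. If it is nonempty, its last entry is the index $z$ at which the scan stopped.

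Moving any $i\in R$ other than $z$ to the front leaves $R$ unchanged. Indeed, all other decisions are made with the same undeleted weight as before. If the scan now reaches $i$, then $i$ is a heavy index that was kept before. It is kept again, because the undeleted weight has not increased.

Let $(T,c)$ be the cut of the light list at level $s=1-\varepsilon-v(H)$. Let $(D,c')$ be the cut of the whole ranking at level $2$, so that $E\subseteq D$. Define the *state* and its *pool* by
$$\sigma=(H,T,c,D,c'),\qquad A(\sigma)=(H\cup T)\setminus\big(\mathrm{cell}(c)\cup\mathrm{cell}(c')\big).$$

If $s>0$, then $v(T)<s+\varepsilon\le v(R\setminus H)$. So $T$ is a proper prefix of $R\setminus H$, which gives $z\notin T$, $c\in R$ and $v(H)+v(T+c)\ge1-\varepsilon$. If $s\le0$, then $T=\emptyset$ and $v(H)\ge1-\varepsilon$. The cell of $c$ has weight at most $\varepsilon$. The cell of $c'$ either has weight at most $\varepsilon$ or is a singleton outside $D$. In all cases,
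$$A(\sigma)\subseteq E,\qquad v(A(\sigma))\ge M:=1-3\varepsilon.$$
By the invariance of $R$ and by (a), **moving a member of the pool to the front leaves the state unchanged.**

*Step 4: the rule.* For every state $\sigma$ of some ranking and every $i\in A(\sigma)$, put $x(\sigma,i)=v_i/v(A(\sigma))\le v_i/M$. Give this pair a *near label* and a *far label*,
$$(H-i,\ T-i,\ c,\ D,\ c')\qquad\text{and}\qquad(H-i,\ T-i,\ c,\ D-i,\ c',\ \mathrm{block}(i)).$$
Let $I_\ell$ be the set of indices $i$ that occur in pairs with label $\ell$. The label $\ell$ and the index $i$ together determine $\sigma$. Lemma 2 therefore gives a choice $g$ such that
$$|\{\sigma:(\sigma,g(\sigma))\text{ carries }\ell\}|\le v(I_\ell)/M+4\quad\text{for every }\ell.\tag{5}$$
Our rule selects $g(\sigma)$, where $\sigma$ is the state of the observed ranking. This index lies in $E$, as required.

Now fix a ranking $\prec$, with its prefix $E$ and its cut $(D,c')$. Let $\sigma_i=(H_i,T_i,c_i,D_i,c'_i)$ be the state after $i$ is moved to the front. If $i$ is selected from some position, then by Step 3 it is also selected from the front. So every contender satisfies $g(\sigma_i)=i$.

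In particular, distinct contenders have distinct states $\sigma_i$. A contender $i$ lies in $D_i$, lies in $T_i$ if it is light, and shares a cell with neither $c_i$ nor $c'_i$. Thus (b) applies. Call the contender *far* if $c'_i\ne\bot$ and $c'_i\prec i$, and *near* otherwise.

*Step 5: near contenders.* By (b), these satisfy $(D_i,c'_i)=(D,c')$. Since $v(D)<3$, at most $3/\varepsilon$ of them are heavy, and $H_i\subseteq D$ takes at most $2^{3/\varepsilon}$ values.

Fix a value of $H_i$, and apply (b) to the light list for a light near contender $i$. In the first case of (b), the state $\sigma_i$ is determined, and hence so is $i$. In the second case, $(T_i-i,c_i)$ takes at most $J$ values, each of which determines the near label $\ell$ of $(\sigma_i,i)$. As $I_\ell\subseteq D$, inequality (5) allows at most $3/M+4$ contenders per label. There are therefore $O(J)$ near contenders.

*Step 6: types of far contenders.* If $i$ is far, then $v(D_i+c'_i)\ge2$ and all other members of $D_i+c'_i$ precede $i$. Since $v_i\le1$, we get $i\notin E$. With $i$ in front, the scan deletes every index outside $E+i$, and its decisions on $E$ depend on $i$ only through $v_i$. Hence $H_i-i=h(v_i)$, where $h(x)$ is the set of heavy members of $E$ that survive when an extra weight $x\in(0,1]$ is placed in front of $E$.

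We claim that $(0,1]$ splits into at most $Q=3^{2/\varepsilon}$ intervals on which $h$ is constant. Record whether each of the fewer than $2/\varepsilon$ heavy members of $E$ is deleted, kept or not reached. This record determines $h(x)$.

Suppose that $x_1<x_2$ have the same record. Their scans agree through the last heavy index reached, since all light indices met before then are deleted. Given the earlier decisions, a deletion occurs exactly when $x$ is at least some threshold. So every $x\in[x_1,x_2]$ makes the same decisions. If a further heavy index exists, the scan for $x_2$ stops before reaching it, and then so does the scan for $x\le x_2$. Each record thus occupies an interval, which proves the claim.

Define the *type* of any index $i$ as $(\mathrm{block}(i),h(v_i))$. A non-tiny block has one type, and $h$ changes fewer than $Q$ times along the sorted tiny indices. There are therefore at most $J+O(\sqrt L)+Q$ types, and
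$$\sum_{\text{types }(\beta,H')}v(\beta)\le(1+\varepsilon)L+Q\sqrt L.\tag{6}$$

*Step 7: counting far contenders.* Fix a type $(\beta,H')$. Its far contenders share the value $v(H_i)$, and hence the level $s$. By (b), $(D_i-i,c'_i)$ is one of at most $J$ cuts of the fixed ranking.

If $\beta$ is heavy, $(T_i,c_i)$ is the cut of the fixed light list at level $s$. If $\beta$ is light, then $s>0$ and $c_i$ survives the scan, so $c_i\in E$ and $c_i\prec i$. By (b), $(T_i-i,c_i)$ is then one of at most $J$ cuts of the fixed light list. The pairs $(\sigma_i,i)$ of this type thus carry at most $J^2$ far labels.

The sets $I_\ell\subseteq\beta$ of these labels are pairwise disjoint. To see this, let $\ell=(H',\tilde T,\tilde c,\tilde D,\tilde c',\beta)$ be one of them, and let $j\in I_\ell$. By the definition of a state,
$$N(\tilde D+j)<2\le N(\tilde D+\tilde c'+j).$$
Here $\tilde D$ is a prefix of the fixed ranking and $\tilde c'$ is the next entry. The map $B\mapsto N(B+j)$ is monotone along prefixes, so $j$ determines $(\tilde D,\tilde c')$. If $\beta$ is light, the same argument at level $s$ shows that $j$ determines $(\tilde T,\tilde c)$. If $\beta$ is heavy, that pair is already fixed. So $j$ determines $\ell$.

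By (5), the type has at most $v(\beta)/M+4J^2$ far contenders. Summing over types with (6) and adding the near contenders gives
$$\kappa(\hat S)\le\frac{1+\varepsilon}{1-3\varepsilon}\,L+O\big(\sqrt L\,\log^3(2L)\big).$$
Choose $\varepsilon$ so that the first coefficient is at most $1+\gamma/2$. The second term is at most $\gamma L/2+c_\gamma$ for a suitable $c_\gamma$. Lemma 1 gives the coverage bound. ∎

**Proof of Proposition 1.** Let $n=K2^K$. Independently for each $\xi\in[n]^K$, draw a uniform subset $A(\xi)\subseteq[K]$ of size $K/2$. Off this grid, put $A(\xi)=[K/2]$. For every realization, selecting uniformly from $A(\xi)$ is $(\log2)$-stable.

Membership of $i$ in $W(\xi)$ depends only on $\xi_{-i}$, so there are at most $2^{Kn^{K-1}}$ possible contender maps on the grid. Fix one with $|W(\xi)|\le K/2$ everywhere. Each $A(\xi)$ avoids $W(\xi)$ with probability at least $2^{-K}$. The probability that some such map meets every $A(\xi)$ is therefore at most
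$$2^{Kn^{K-1}}\exp(-2^{-K}n^K)=(2/e)^{Kn^{K-1}}<1.$$
Take a realization for which none does. A rule with $\hat S(\xi)\in A(\xi)$ has $W(\xi)\cap A(\xi)\ne\emptyset$ everywhere, so $\kappa(\hat S)>K/2$. ∎

### A.3 Proofs of Section 5

**Proof of Proposition 2.** The smallest of $C_1,\dots,C_{K-m+1}$ is among the $m$ smallest overall, and the union bound gives inflation at most $K-m+1$.

Conversely, the range $V$ of a rule meets every $m$-element subset of $[K]$, so $|V|\ge K-m+1$. Let $Y=0$ and $\alpha\le1/K$. For each $i\in V$, on a separate event of probability $\alpha$, present intervals whose sizes make the rule select $i$ and of which only $C_i$ misses $0$. Otherwise let all intervals cover. Every set is valid, and the selected set misses with probability $|V|\alpha$. ∎

**Proof of Theorem 4.** *(i)* Fix the sets and the selection probabilities $p$, and put $B(y)=\{j:p_j>0,\ y\notin C_j\}$. We claim that some $i$ with $p_i>0$ satisfies
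$$p(B(y))\ge1/d\quad\text{for all }y\notin C_i.\tag{7}$$
Otherwise, the support of $p$ is covered by finitely many sets $B(y)$, each of mass below $1/d$. A minimal subcover $B(y_1),\dots,B(y_k)$ has $k>d$. By minimality, each $B(y_l)$ contains an index $i_l$ that lies in no other member. The sets $C_{i_l}$ and the points $y_l$ then witness breadth at least $k$, a contradiction.

Select the first index in the support that satisfies (7). Its miscoverage is at most $d\,\mathbb E\,p(B(Y))$, which is $d$ times that of the randomized rule.

*(ii)* The first bound in (3) follows from Proposition 2. For the second, put
$$t=\lceil m/d\rceil,\qquad m'=d(t-1)+1\le m,\qquad K'=K-m+m'.$$
Let $p$ be uniform on the $m'$ smallest of $C_1,\dots,C_{K'}$. These are among the $m$ smallest overall. If the set chosen in (i) misses $Y$, then by (7) at least $\lceil m'/d\rceil=t$ of $C_1,\dots,C_{K'}$ miss $Y$. By Markov's inequality, this has probability at most $K'\alpha/t$. Finally, $K'/t=d+(K-m+1-d)/t$.

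*(iii)* Fix a deterministic rule that selects one of the $m$ smallest sets. A *configuration* consists of an $m$-element set $A\subseteq[K]$ and a map $\phi:A\to[d]$. It presents $C_i=F_{\phi(i)}$ for $i\in A$, and $C_i=F_0$ otherwise. The rule selects some $\hat S\in A$, and we set $Y=y_{\phi(\hat S)}$. The sets that miss $Y$ are exactly those indexed by $B_{A,\phi}=\phi^{-1}(\phi(\hat S))$, which contains $\hat S$.

Let $\mu\ge0$ be a weighting of the configurations such that, for each $i$, those with $i\in B_{A,\phi}$ have total weight at most one. Then $\sum\mu\le K$. For $\alpha\le1/K$, present each configuration with probability $\alpha\mu(A,\phi)$. With the remaining probability, let all sets equal $F_0$ and let $Y=y_1$. Every set is valid, and the selected set misses with probability $\alpha\sum\mu$. Maximizing over $\mu$, linear programming duality shows that the inflation is at least
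$$\min\big\{w([K]):\ w\ge0,\ \ w(B_{A,\phi})\ge1\text{ for all }(A,\phi)\big\}.$$

Fix a feasible $w$. Let $A$ consist of $m$ indices of least weight, with weights $u_1\ge\dots\ge u_m$, and let $\phi$ assign them cyclically to $1,\dots,d$ in this order. The first class is the heaviest, so $u_1+u_{d+1}+u_{2d+1}+\cdots\ge1$. It has $t$ members, so $u_1\ge1/t$. By monotonicity,
$$w(A)\ge u_1+d\,(u_{d+1}+u_{2d+1}+\cdots)\ge u_1+d(1-u_1)_+.$$
Every index outside $A$ has weight at least $u_1$, and hence
$$w([K])\ge(K-m+1)\,u_1+d(1-u_1)_+.$$
Over $u_1\ge1/t$, this piecewise linear function is minimized at $1$ or at $1/t$. Its values there are the two terms of (3). ∎
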